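# MAXIMUM COST PENALIZATION AND THE INWARD POINTING CONDITION FOR STATE-CONSTRAINED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controlled diffusion that must remain almost surely in a smooth domain, the natural form of Soner's inward pointing condition asks for a feedback with tangential noise and inward drift. We show that this condition implies neither the continuity of the value function nor a comparison principle, even for smooth control-affine systems in a half-space. For control-affine systems with bounded Lipschitz coefficients and a convex control set, we then prove that it suffices to add the inequality $c>18L\Delta$. Here $c$ is the inward drift, corrected for curvature, $L$ measures the variation of the normal noise along the boundary, and $\Delta$ measures the effect of the control on the tangential noise. For interior initial points, this yields a linear estimate for neighbouring feasible processes, local Lipschitz continuity of the value, a comparison principle, and an error bound for penalization by a maximum cost. The constant 18 cannot be replaced by any number smaller than 1.

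**Keywords:** state constraints, inward pointing condition, maximum cost, Hamilton-Jacobi-Bellman equations, comparison principle, error estimates.

## 1. Introduction

Let $X^u_{t,x}$ denote the solution of
$$dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x, \tag{1.1}$$
and let $K$ be a closed set with smooth boundary. We study the state-constrained problem
$$V(t,x):=\inf\big\{\mathbb E\,\psi(X^u_{t,x}(T))\ :\ X^u_{t,x}(s)\in K\text{ for all }s\in[t,T],\text{ a.s.}\big\} \tag{1.2}$$
and its approximation by the maximum cost problems
$$V_\lambda(t,x):=\inf_u\mathbb E\Big[\psi(X^u_{t,x}(T))+\lambda\max_{s\in[t,T]}d_K(X^u_{t,x}(s))\Big], \tag{1.3}$$
where $d_K$ is the distance to $K$. Bokanowski, Picarelli and Zidani [4] developed dynamic programming and error estimates for maximum costs, largely in order to handle such constraints. Their approach, continued in [5], avoids boundary conditions on $\partial K$. It leaves open when the constrained problem is stable, that is, when a process that almost satisfies the constraint is close to one that satisfies it.

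Without noise, the classical answer is Soner's condition [12]: at every boundary point some control points strictly inwards. The value is then continuous, and it is the unique constrained viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation. A trajectory that violates the constraint by $\delta$ lies within $C\delta$ of a feasible one; see [8].

For diffusions, the natural counterpart asks for a control whose noise is tangent to $\partial K$ and under which the distance to $\partial K$ has positive drift. The uniqueness results of Katsoulakis [10], Ishii and Loreti [9], Bouchard and Nutz [6] and Rokhlin [11] require more. Typically the inward control must switch off the *whole* diffusion matrix on the boundary, as in [11, Theorem 2]. Tangential noise is allowed in the exit time results of Barles and Burdeau [1], where the diffusion is uncontrolled, and of Barles and Rouy [2], under structural assumptions on the set of inward controls. Error bounds were recently obtained in [3] for the particular constraint arising in quantile hedging.

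We show that the natural condition is not sufficient, and we determine, up to an absolute factor, how strong the inward drift must be for control-affine systems. The following heuristic explains the obstruction. Blend a given control with the inward one, with weight $\theta$, during a time $s$. The state gains a distance $c\theta s$ from the boundary. It also moves tangentially by $\Delta\theta\sqrt s$, and this changes its normal volatility by $L\Delta\theta\sqrt s$. The resulting normal error $L\Delta\theta s$ has the same order as the gain, on every time scale. Without noise the error would be $O(\theta s^2)$.

Blending with an inward control is a classical device in deterministic control. The new ingredient is a stochastic equation for the weight $\theta$, together with a Lyapunov function that controls it on all time scales.

Section 2 gives the setting. Neighbouring feasible processes are constructed in Section 3. Section 4 treats the HJB equation, Section 5 the error bounds, and Section 6 the counterexamples. The Lyapunov estimate is proved in Appendix A.

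## 2. Formulation of the problem

### 2.1. Setting and preliminary results

The process $W$ is a Brownian motion in $\mathbb R^p$ on a filtered probability space. Controls are progressively measurable, with values in a compact subset $U$ of a Euclidean space. Matrices carry the Frobenius norm.

**(H1)** The functions $b,\sigma$ are bounded and continuous on $[0,T]\times\mathbb R^d\times U$, and Lipschitz in $x$ uniformly in $(t,u)$. The function $\psi$ is bounded and Lipschitz.

We take $K=\{\rho\ge0\}$ with $\rho\in C^3_b(\mathbb R^d)$. For some $r_0>0$, the function $\rho$ equals the signed distance to $\partial K$ in the $r_0$-neighbourhood of $\partial K$, and $|\rho|\ge r_0$ elsewhere. Put $K^\circ:=\{\rho>0\}$. The drift and volatility of $\rho(X)$ are
$$\beta^u:=b^u\cdot D\rho+\tfrac12\mathrm{Tr}\big[\sigma^u(\sigma^u)^TD^2\rho\big],\qquad n^u:=(\sigma^u)^TD\rho,$$
where $b^u=b(\cdot,\cdot,u)$ and $\sigma^u=\sigma(\cdot,\cdot,u)$. A star denotes evaluation at $u=u^*(t,x)$.

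**(H2)** (Inward pointing condition.) There is a continuous feedback $u^*:[0,T]\times\mathbb R^d\to U$ such that $b^*,\sigma^*$ are Lipschitz in $x$ uniformly in $t$, and
$$n^*=0\ \text{ on }[0,T]\times\partial K,\qquad \inf_{[0,T]\times\partial K}\beta^*>0 .$$

**(H3)** The set $U$ is convex, and $b,\sigma$ are affine in $u$.

Set
$$E^u:=\sigma^*-\sigma^u,\qquad \gamma^u:=\beta^*-\tfrac12\mathrm{Tr}\big[E^u(E^u)^TD^2\rho\big].$$
Positive numbers $c,L,\Delta$ are called *boundary constants* if there are $r,C>0$ such that
$$\begin{gathered}\gamma^u(t,x)\ge c,\qquad |E^u(t,x)|\le\Delta,\\ |n^u(t,y)-n^u(t,x)|\le L|y-x|+C|\rho(y)-\rho(x)|\end{gathered} \tag{2.1}$$
whenever $|\rho(x)|+|n^u(t,x)|\le r$ and $|y-x|\le r$. Only points near the boundary and controls with almost tangential noise are involved.

**(H4)** There are boundary constants with $c>18L\Delta$.

**Lemma 2.1.** *Under (H1)-(H2), the sets $K^\circ$ and $K$ are invariant under the feedback $u^*$.*

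*Proof.* On $K$ we have
$$|n^*|\le C\rho,\qquad \beta^*\ge-C\rho. \tag{2.2}$$
Hence $e^{-C's}/\rho(X_s)$ is a positive local supermartingale for $C'$ large, and $\partial K$ is not reached from $K^\circ$. The invariance of $K$ follows by continuity in the initial point. $\square$

We use the following facts from [4, Proposition 2.2 and Theorem 3.1]. For Lipschitz $g$ and $\Psi$, put $m_s:=y\vee\max_{[t,s]}g(X^u_{t,x})$ and
$$\vartheta(t,x,y):=\inf_u\mathbb E\,\Psi(X^u_{t,x}(T),m_T).$$
Then $\vartheta$ is Lipschitz in $(x,y)$ and $\frac12$-Hölder in $t$, uniformly since $b,\sigma$ are bounded. Moreover,
$$\vartheta(t,x,y)=\inf_u\mathbb E\,\vartheta(\zeta^u,X^u_{t,x}(\zeta^u),m_{\zeta^u}) \tag{2.3}$$
for every family of stopping times $\zeta^u$ with values in $[t,T]$.

Let $\chi(s):=s^+\wedge1$ and fix $M>2\|\psi\|_\infty$. For $a\in\mathbb R$ and $\delta>0$ define
$$\Phi_{a,\delta}(t,x):=\inf_u\mathbb E\Big[\psi(X^u_{t,x}(T))+M\chi\Big(\frac{a-\min_{[t,T]}\rho(X^u_{t,x})}{\delta}\Big)\Big].$$
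The HJB equation associated with (1.1) is
$$-\partial_tw+\sup_{u\in U}\Big\{-b^u\cdot Dw-\tfrac12\mathrm{Tr}\big[\sigma^u(\sigma^u)^TD^2w\big]\Big\}=0. \tag{2.4}$$

**Lemma 2.2.** *Under (H1), $\Phi_{a,\delta}$ is bounded and uniformly continuous. It is a viscosity supersolution of (2.4) in $[0,T)\times\mathbb R^d$ and a subsolution in $[0,T)\times\{\rho>a\}$. It is at least $M-\|\psi\|_\infty$ where $\rho\le a-\delta$.*

*Proof.* We have $\Phi_{a,\delta}=\vartheta(\cdot,\cdot,-a)$ for $g=-\rho$ and $\Psi(x,y)=\psi(x)+M\chi((a+y)/\delta)$. Since $\vartheta$ is nondecreasing in $y$, (2.3) gives
$$\Phi_{a,\delta}(t,x)\ge\inf_u\mathbb E\,\Phi_{a,\delta}(\zeta^u,X^u_{t,x}(\zeta^u)).$$
Equality holds if $\rho(X)\ge a$ up to $\zeta^u$. The viscosity inequalities follow from Itô's formula in the usual way. The last assertion is immediate. $\square$

### 2.2. Summary of the main results

Under (H1)-(H4), Theorem 3.1 shows that any controlled process can be followed within $O(\delta)$ by a feasible one starting from a nearby interior point, for as long as it violates the constraint by less than $\delta$. Theorem 4.3 deduces the interior regularity of $V$ and its characterization by the HJB equation. Theorem 5.1 gives $V-V_\lambda=O(1/\lambda)$ away from $\partial K$.

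Theorems 6.1 and 6.2 show that continuity and comparison can fail if 18 is replaced by a number below 1, or if $U$ is not convex.

We do not determine the best constant in $[1,18]$, and we do not claim that $V$ is continuous at points of $\partial K$. The known results for $\sigma^*=0$ on $\partial K$ need neither (H3) nor (H4), so they are not contained in ours.

### 2.3. Examples

Assume (H1)-(H3), let $\partial K$ be compact, and put
$$\mathcal T:=\{(t,x,u):x\in\partial K,\ n^u(t,x)=0\}.$$
By compactness, the triples occurring in (2.1) approach $\mathcal T$ as $r\to0$.

**A single tangential diffusion matrix.** If $\sigma^u=\sigma^*$ on $\mathcal T$, then $\Delta$ can be taken arbitrarily small, and (H4) holds for any positive inward drift. This covers uncontrolled noise, dimension one, and every system for which $u\mapsto n^u(t,x)$ is injective on the boundary.

**Differentiable diffusion matrix.** If $D_x\sigma$ is continuous, (H4) follows from
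$$\min_{\mathcal T}\gamma^u>18\,\max_{\mathcal T}\|D_{\rm tan}n^u\|\,\max_{\mathcal T}|E^u|,$$
where $\|D_{\rm tan}n^u\|$ is the operator norm of the derivative along $\partial K$. For convex $K$ we have $\gamma^u\ge\beta^*$ on $\partial K$. If in addition every control has tangential noise on $\partial K$, then (H4) is again automatic.

## 3. Neighbouring feasible processes

**Theorem 3.1.** *Assume (H1)-(H4) and let $\kappa\in(0,1]$. There is $C_\kappa$ with the following property. Let $t\in[0,T]$, $\delta>0$ and $x,y\in K$ satisfy $|x-y|\le2\delta$ and*
$$\rho(y)\ge\kappa\qquad\text{or}\qquad\rho(y)\ge\rho(x)+2\delta. \tag{3.1}$$
*Let $u$ be any control, $X=X^u_{t,x}$, and $T_\delta:=\inf\{s\ge t:d_K(X_s)\ge\delta\}$. Then there is a control $v$ such that $Y=X^v_{t,y}$ stays in $K^\circ$ on $[t,T]$ a.s., and*
$$\mathbb E\sup_{t\le s\le T\wedge T_\delta}|Y_s-X_s|\le C_\kappa\,\delta .$$

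We first describe the construction. It uses $\ell:=\Delta/L$ and two constants $\varepsilon\in(0,\frac18]$ and $\Lambda\ge1$, fixed in Lemma 3.2. Let $\delta<r_0\wedge1$. The corrected control is
$$v_s=(1-\theta_s)u_s+\theta_s\,u^*(s,Y_s).$$
Define
$$A:=\rho(X)+\delta,\qquad B:=\rho(Y)-(1-\theta)A,\qquad S^2:=|Y-X|^2+(\delta/\varepsilon)^2 .$$
Up to $T_\delta$ we have $A\ge0$, so $Y\in K^\circ$ as long as the buffer $B$ is positive. Put
$$\tau:=\frac B\theta,\qquad \xi:=\frac A\tau,\qquad q:=\frac{S^2}{\ell\,\theta B}.$$
The quantity $\tau$ is the time scale on which the buffer is renewed, and $q$ is large when the noise threatens to exhaust it. The weight solves
$$d\theta=\Gamma\,\frac\theta\tau\,ds,\qquad \Gamma:=\varepsilon+\Lambda A+\Lambda(q-1)^+. \tag{3.2}$$
The Lyapunov function is
$$G:=\frac{\theta^3}{B}\,(1+q)^6(1+\xi)^\varepsilon .$$

**Lemma 3.2.** *Assume (H1)-(H4). There are $\varepsilon,\Lambda,C_1$, independent of $\delta$ and $u$, with the following property. In the region $A\ge0$, $B>0$, $0<\theta\le\varepsilon$, the Itô drift of $G$ is at most $C_1G$, and $\theta^2+S^2\le C_1G$.*

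The proof is in Appendix A.

*Proof of Theorem 3.1.* If $\delta$ exceeds a positive constant depending on $\kappa$, the feedback $u^*$ suffices, because $b,\sigma$ are bounded. We may therefore take $\delta$ small.

Set $\theta_t=N\delta$. We have
$$B_t=\rho(y)-\rho(x)-\delta+N\delta A_t .$$
In the first case of (3.1), $A_t\ge\kappa/2$, so $B_t\ge\delta$ for a suitable $N=N(\kappa)\ge1$. In the second case $B_t\ge\delta$ for every $N\ge1$. Thus $q_t,\xi_t\le C_\kappa$ and $G_t\le C_\kappa\delta^2$. For small $\delta$ we also have $\theta_t<\varepsilon$.

By (H3), the system for $(X,Y,\theta)$ has locally Lipschitz coefficients on $\{B>0,\theta>0\}$. It has a strong solution until $B$ approaches zero or until
$$\zeta:=T\wedge T_\delta\wedge\inf\{s:\theta_s=\varepsilon\}.$$
By Lemma 3.2, $e^{-C_1s}G_s$ is a positive local supermartingale. Since $\theta$ increases, $G\ge\theta_t^3/B$. Hence, almost surely, $B$ stays away from zero and the solution exists on $[t,\zeta]$. The maximal inequality gives
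$$\mathbb P\Big(\sup_{[t,\zeta]}(\theta+S)\ge a\Big)\le C_\kappa\frac{\delta^2}{a^2}\qquad(a>0).$$
Integrating in $a$, we obtain $\mathbb E\sup_{[t,\zeta]}S\le C_\kappa\delta$. Taking $a=\varepsilon$, we obtain $\mathbb P(\theta_\zeta=\varepsilon)\le C_\kappa\delta^2$.

After $\zeta$ use the feedback $u^*$. By Lemma 2.1, $Y$ remains in $K^\circ$. Since $\mathbb E\sup_{[t,T]}|Y-X|^2\le C$, the Cauchy-Schwarz inequality bounds the contribution of the event $\{\theta_\zeta=\varepsilon\}$ by $C_\kappa\delta$. Outside this event, $\zeta=T\wedge T_\delta$. $\square$

## 4. The HJB equation

### 4.1. Extremal solutions

*Definition 4.1.* A *constrained subsolution* is a bounded upper semicontinuous (usc) function $w$ on $[0,T]\times K^\circ$ which is a viscosity subsolution of (2.4) in $[0,T)\times K^\circ$ and satisfies $w(T,\cdot)\le\psi$.

A *constrained supersolution* is a bounded lower semicontinuous (lsc) function $v$ on $[0,T]\times K$, with $v(T,\cdot)\ge\psi$, such that the supersolution inequality holds for every smooth $\varphi$ at every local minimum of $v-\varphi$ relative to $[0,T)\times K$.

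Let $V^\circ$ be the value of (1.2) with $K$ replaced by $K^\circ$. Let $V^-:=\sup_{\delta>0}\Phi_{-\delta,\delta}$. Clearly $V^-\le V$ on $K$ and $V\le V^\circ$ on $K^\circ$. The next statement is in the spirit of [6, 9, 11], and the switch to an invariant feedback in its proof comes from [6].

**Proposition 4.2.** *Under (H1)-(H2), $V^\circ$ is the largest constrained subsolution, and the restriction of $V^-$ to $[0,T]\times K$ is the smallest constrained supersolution.*

*Proof.* We use the classical comparison principle, obtained by doubling the variables [7], in the following form. Let $w$ (usc) and $v$ (lsc) be bounded on $[0,T]\times\mathbb R^d$, one of them being uniformly continuous. Suppose that $w\le v$ at time $T$ and outside $[0,T]\times F$. If $w$ and $v$ are a sub- and a supersolution in a uniform neighbourhood of $F$, then $w\le v$.

*Step 1.* Given a control, switch to $u^*$ as soon as $\rho(X)\le\delta$. Since $M>2\|\psi\|_\infty$, this shows that $V^\circ\le\Phi_{2\delta,\delta}$ on $K^\circ$. Dominated convergence then gives $\Phi_{2\delta,\delta}\downarrow V^\circ$ as $\delta\downarrow0$, for every such $M$. By Lemma 2.2 and stability, $V^\circ$ is a constrained subsolution.

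Let $w$ be another one, and take $M$ also larger than $\|w\|_\infty+\|\psi\|_\infty$. Redefine $w$ as $-\|w\|_\infty$ on $\{\rho<\delta/2\}$. Comparison with $F=\{\rho\ge\delta\}$ gives $w\le\Phi_{2\delta,\delta}$ on $F$. Hence $w\le V^\circ$.

*Step 2.* The functions $\Phi_{-\delta,\delta}$ increase as $\delta\downarrow0$, so $V^-$ is an lsc supersolution in the whole space. It is at most $\|\psi\|_\infty$ on $K$ by Lemma 2.1, and at least $M-\|\psi\|_\infty>\|\psi\|_\infty$ outside $K$. A local minimum of $V^--\varphi$ relative to $K$ is therefore an unconstrained local minimum. Thus $V^-$ is a constrained supersolution.

Let $v$ be another one. Extend it outside $K$ by a constant larger than $\|v\|_\infty+M+\|\psi\|_\infty$. The extension is an lsc supersolution in the whole space. Comparison with $F=K$ gives $\Phi_{-\delta,\delta}\le v$. Hence $V^-\le v$. $\square$

### 4.2. Comparison principle

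**Theorem 4.3.** *Assume (H1)-(H4).*

(i) *We have $V^-=V=V^\circ$ on $[0,T]\times K^\circ$. This function is continuous there. For each $\kappa>0$ it is Lipschitz in $x$ on $\{\rho\ge\kappa\}$, uniformly in $t$.*

(ii) *Every constrained subsolution $w$ and constrained supersolution $v$ satisfy $w\le V\le v$ on $[0,T]\times K^\circ$.*

(iii) *The restriction of $V$ to $[0,T]\times K^\circ$ is the only constrained subsolution whose lsc envelope on $[0,T]\times K$ is a constrained supersolution.*

*Proof.* In the situation of Theorem 3.1,
$$V^\circ(t,y)\le\mathbb E\,\psi(X_T)+C_\kappa\delta+2\|\psi\|_\infty\,\mathbb P(T_\delta\le T). \tag{4.1}$$
For small $\delta$, the penalty in $\Phi_{-\delta/2,\delta/2}$ equals $M$ on $\{T_\delta\le T\}$. Taking the infimum over $u$ gives
$$V^\circ(t,y)\le\Phi_{-\delta/2,\delta/2}(t,x)+C_\kappa\delta\le V^-(t,x)+C_\kappa\delta. \tag{4.2}$$
With $x=y$ and $\delta\to0$, this proves the equalities in (i). The common value is both usc and lsc. With $\delta=|x-y|$, (4.2) gives the Lipschitz bound for nearby points, which suffices since $V$ is bounded. Assertion (ii) now follows from Proposition 4.2.

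Let $V_*$ be the lsc envelope in (iii). Since $V^-$ is lsc, $V_*\ge V^-$. For $x\in\partial K$, apply (4.2) with $y=x+2\delta D\rho(x)$, which satisfies the second condition in (3.1). Letting $\delta\to0$ gives $V_*(t,x)\le V^-(t,x)$. So $V_*=V^-$ is a constrained supersolution. Uniqueness follows from (ii). $\square$

## 5. Error bounds

**Theorem 5.1.** *Assume (H1)-(H4). For every $\kappa>0$ there is $C_\kappa$ such that, for all $\lambda\ge1$,*
$$0\le V-V_\lambda\le C_\kappa/\lambda\qquad\text{on }[0,T]\times\{\rho\ge\kappa\}.$$

*Proof.* The first inequality is clear. For the second, use (4.1) with $x=y$ and $\delta=M/\lambda$. By Markov's inequality, its last term is at most $\lambda\,\mathbb E\max_sd_K(X_s)$. $\square$

Thus error estimates for maximum costs carry over to (1.2). Consider the fully discrete semi-Lagrangian scheme of [4, Section 4.2], with time step $h$ and mesh steps $\Delta x,\Delta y$. When $b,\sigma$ are also uniformly $\frac12$-Hölder in time, [4, Theorem 5.6] bounds its error in approximating $\vartheta$ by $Ce_h$, where
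$$e_h:=h^{1/4}+|(\Delta x,\Delta y)|/h .$$
In the proof given there, $C$ depends on $\Psi$ only through its Lipschitz constant.

**Corollary 5.2.** *Assume (H1)-(H4), let $b,\sigma$ be uniformly $\frac12$-Hölder in time, and let $e_h\le1$. Let $V^h$ be the output of this scheme at $y=0$, for $g=d_K$ and $\Psi(x,y)=\psi(x)+e_h^{-1/2}y$. Then $|V^h-V|\le C_\kappa\sqrt{e_h}$ at the grid points with $\rho\ge\kappa$.*

*Proof.* Put $\lambda=e_h^{-1/2}$. The control problem and the scheme are positively homogeneous in $\Psi$. The Lipschitz constant of $\Psi/\lambda$ is bounded independently of $\lambda$. Hence $|V^h-V_\lambda|\le C\lambda e_h$, and Theorem 5.1 concludes the proof. $\square$

## 6. Counterexamples

In this section $T=1$, the state is $(x_0,x')\in\mathbb R\times\mathbb R^m$, and
$$K=\{x_0\ge0\},\qquad \psi(x)=\frac{|x'|^2}{1+|x'|^2}.$$
Let $t_0\in(0,\frac12]$. Let $\omega\not\equiv0$ be smooth, with $0\le\omega\le1$ and support in $(0,t_0)$. Put $a(s):=\int_s^1\omega$ and $\bar x:=(a(0),0)\in K^\circ$.

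### 6.1. A smooth control-affine system

Let $f:\mathbb R^m\to\mathbb R^m$ be smooth, bounded, 1-Lipschitz and equal to the identity on the unit ball. For $U=[0,1]$ and independent Brownian motions $W^1,W^2$ in $\mathbb R^m$, consider
$$\begin{aligned}dX^0&=\big(cu-(1-u)\omega(s)\big)\,ds+(1-u)f(X')\cdot dW^1,\\ dX'&=u\,dW^2 .\end{aligned} \tag{6.1}$$
Assumptions (H1)-(H3) hold for every $c>0$, with $u^*\equiv1$. The numbers $c$, $L=1$ and any $\Delta>\sqrt m$ are boundary constants. So Theorem 4.3 applies when $c>18\sqrt m$.

**Theorem 6.1.** *Let $m\ge5$ and $0<c<\sqrt{m-2}$. If $t_0$ is small enough, the value function of (6.1) is discontinuous at $(0,\bar x)$, and*
$$V^-(0,\bar x)=V(0,\bar x)=0<V^\circ(0,\bar x).$$
*In particular, a constrained subsolution exceeds a constrained supersolution at a point of $[0,T]\times K^\circ$.*

Since $\sqrt{(m-2)/m}\to1$, the constant 18 in (H4) cannot be replaced by any number below 1.

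*Proof.* The control $u\equiv0$ is feasible from $\bar x$ and has cost zero. Now start from $(a(0),x')$ with $0<|x'|<1$, and take any feasible control. Put
$$R:=|X'|,\qquad B:=X^0-a(s),\qquad \zeta:=\inf\{s:R_s=1\},\qquad J:=\mathbb E R_{1\wedge\zeta}.$$
The process $X'$ is a time-changed Brownian motion, so $R$ is a submartingale that never vanishes. We have $B_0=0$ and, before $\zeta$,
$$dB=(c+\omega)u\,ds+(1-u)X'\cdot dW^1 .$$
We bound $J$ from below. All constants depend only on $c$ and $m$.

*Step 1: before $t_0$.* The drift of $B^2/R^2$ is
$$(1-u)^2+2(c+\omega)\frac{uB}{R^2}-(m-4)\Big(\frac{uB}{R^2}\Big)^2\le C .$$
By localization and Fatou's lemma,
$$\mathbb E\,(B^2/R^2)_{t_0\wedge\zeta}\le Ct_0. \tag{6.2}$$

*Step 2: after $t_0$.* Now $B=X^0\ge0$. Set
$$Z:=\frac{B+R^2}{R}\ge R,\qquad k:=\frac{uZ}{R}\ge u .$$
By Itô's formula, the drift of $\log Z$, multiplied by $Z^2$, equals
$$ck+muk-\tfrac12\big((1-u)^2+4u^2\big)-\tfrac{m-2}2k^2. \tag{6.3}$$
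Its squared volatility, multiplied by $Z^2$, equals $(1-u)^2+(2u-k)^2$, which is at most $1+k^2$.

Because $c^2<m-2$, there is $\alpha\in(0,1)$ such that
$$ck-\tfrac12-\tfrac{m-2}2k^2\le-3\alpha(1+k^2)\qquad\text{for all }k .$$
The rest of (6.3) is at most $muk+u\le\alpha(1+k^2)+Cu^2$. Hence the drift of $Z^\alpha$ is at most
$$-\alpha^2Z^{\alpha-2}+Cu^2Z^{\alpha-2}\le-\alpha^2Z^{\alpha-2}+Cu^2R^{\alpha-2}.$$
The drift of $R^\alpha$ is $\frac12\alpha(\alpha+m-2)u^2R^{\alpha-2}$. Consequently, for a suitable $C$, the process
$$Z_s^\alpha-CR_s^\alpha+\alpha^2\int_{t_0}^sZ_r^{\alpha-2}\,dr$$
is a local supermartingale between $t_0$ and $1\wedge\zeta$. It is bounded below, so it is a supermartingale.

*Step 3: conclusion.* Jensen's inequality gives $\mathbb ER^\alpha_{s\wedge\zeta}\le J^\alpha$. Together with (6.2) and Step 2, this yields, for $s\in[t_0,1]$,
$$\mathbb E\big[Z_s^\alpha\mathbf 1_{s<\zeta}\big]+\alpha^2\,\mathbb E\int_{t_0}^sZ_r^{\alpha-2}\mathbf 1_{r<\zeta}\,dr\le C\big(t_0^{\alpha/2}+J^\alpha\big).$$
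Since $Z^\alpha+Z^{\alpha-2}\ge1$ and $\mathbb P(\zeta\le1)\le J$, we obtain
$$\tfrac12(1-J)\le\int_{t_0}^1\mathbb P(s<\zeta)\,ds\le C\big(t_0^{\alpha/2}+J^\alpha\big).$$
For small $t_0$ this forces $J\ge j>0$, with $j$ independent of $x'$ and of the control.

Finally, the Cauchy-Schwarz inequality gives
$$j^2\le(\mathbb ER_1)^2\le\mathbb E\psi(X_1)\,\mathbb E(1+R_1^2)\le(2+m)\,\mathbb E\psi(X_1).$$
Therefore $V^\circ\ge V\ge j^2/(2+m)$ at all the points $(0,a(0),x')$ with $0<|x'|<1$. Since $V^\circ$ is usc, $V^\circ(0,\bar x)>0$. The last assertion follows from Proposition 4.2. $\square$

### 6.2. A nonconvex control set

Take $m=3$, $U=\{0,1\}$ and
$$dX^0=\big(cu-(1-u)(\omega(s)+|X'|\wedge1)\big)\,ds,\qquad dX'=u\,dW. \tag{6.4}$$
Here $n^u\equiv0$, so (H1), (H2) and (H4) hold for every $c>0$. Staying in $K$ requires using $u=1$ for a fraction of time of order $|X'|$. This resembles the classical non-uniqueness for multidimensional equations with Hölder diffusion coefficient [13].

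**Theorem 6.2.** *For every $c>0$, the conclusions of Theorem 6.1 hold for (6.4).*

*Proof.* Keep the notation $R,B,\zeta,J$. Before $\zeta$ we have $dB=\big((c+\omega)u-(1-u)R\big)ds$. Consider
$$F:=B^+/R-(c+2)R,$$
which is bounded below and satisfies $F_0\le0$. The function $1/|x'|$ is harmonic in $\mathbb R^3\setminus\{0\}$. So when $u=1$, the drift of $F$ is at most $(c+1)/R-(c+2)/R\le-1$. When $u=0$, it is nonpositive, and it equals $-1$ after $t_0$, where $B^+=B$. Hence
$$\tfrac12(1-J)\le\mathbb E(1\wedge\zeta-t_0)^+\le(c+2)J .$$
Thus $J\ge1/(2c+5)$, and the proof ends as before. $\square$

## Appendix A. Proof of Lemma 3.2

Constants $C$ depend on the data, but not on $\varepsilon,\Lambda,\delta$ or the control. Coefficients without argument are evaluated at $(s,X_s)$, with $u=u_s$.

*Step 1: the dynamics.* By definition,
$$B=\theta\tau,\qquad A=\tau\xi,\qquad S=\theta\sqrt{\ell q\tau}.$$
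Also $B=\rho(Y)-\rho(X)-\delta+\theta A\le CS+C\theta$. Hence $\tau\le C\sqrt{q\tau}+C$, and so
$$\tau\le C(1+q). \tag{A.1}$$
It follows that $G\ge\theta^2(1+q)^5/C$ and $S^2\le C\theta^2(1+q)^2$. This proves $\theta^2+S^2\le CG$.

By (H3), at the point $(s,Y_s)$ we have
$$\beta^v=(1-\theta)\beta^u+\theta\gamma^u+O(\theta^2),\qquad n^v=(1-\theta)n^u+\theta n^* .$$
Moreover,
$$|\sigma^v(Y)-\sigma^u(X)|\le\theta|E^u|+CS,\qquad |b^v(Y)-b^u(X)|\le C(\theta+S).$$
Itô's formula and (3.2) therefore give
$$\frac{dB}B=(\mu+\Gamma\xi)\frac{ds}\tau+\nu\cdot\frac{dW}{\sqrt\tau},\qquad \frac{d(S^2)}{\ell\theta B}=e\,\frac{ds}\tau+\pi\cdot\frac{dW}{\sqrt\tau},$$
where
$$\begin{aligned}|\mu-\gamma^u|&\le C(\theta+\sqrt{q\tau}),\\ |\nu|&\le\frac{|n^u(Y)-n^u(X)|}{\theta\sqrt\tau}+C\sqrt\tau\,(1+\xi),\\ e&\le|E^u|^2/\ell+C(\sqrt{q\tau}+q\tau),\\ |\pi|&\le2\big(|E^u|+C\sqrt{q\tau}\big)\sqrt{q/\ell}.\end{aligned} \tag{A.2}$$
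For $\nu$ we used (2.2) and $\rho(Y)\le B+A\le\tau(1+\xi)$.

Put $z:=1/(1+q)$. From (A.1), (A.2), the Lipschitz continuity of $n^u$ and $\tau\xi^2=A\xi$, we get
$$|\mu|+|\nu|^2+ze^++z^2|\pi|^2\le C(1+q+A\xi). \tag{A.3}$$

*Step 2: the drift of $G$.* Write
$$G=\theta^{-3}B^{-7-\varepsilon}P^6Q^\varepsilon,\qquad P:=\theta B+S^2/\ell,\qquad Q:=B+\theta A .$$
With $\eta:=(\nu+n^u/\sqrt\tau)/(1+\xi)$, we have
$$\frac{dP}P=z\big(\Gamma+\Gamma\xi+\mu+e\big)\frac{ds}\tau+z(\nu+\pi)\cdot\frac{dW}{\sqrt\tau},$$
$$\frac{dQ}Q=\frac{\mu+\beta^u+2\Gamma\xi}{1+\xi}\,\frac{ds}\tau+\eta\cdot\frac{dW}{\sqrt\tau}.$$
So the drift of $G$ equals $G\mathcal D/\tau$, where
$$\begin{aligned}\mathcal D={}&-3\Gamma-(7+\varepsilon)\big(\mu+\Gamma\xi-\tfrac12|\nu|^2\big)+6z(\Gamma+\Gamma\xi+\mu+e)-3z^2|\nu+\pi|^2\\&+\varepsilon\Big(\frac{\mu+\beta^u+2\Gamma\xi}{1+\xi}-\tfrac12|\eta|^2\Big)+\tfrac12\big|-(7+\varepsilon-6z)\nu+6z\pi+\varepsilon\eta\big|^2 .\end{aligned}$$
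We must show that $\mathcal D\le C_1\tau$.

The coefficient of $\Gamma$ is at most $6z-3-\xi/2$. Define
$$\mathcal D_0:=-(7-6z)\mu+6ze+\tfrac72|\nu|^2+\tfrac12\big((7-6z)|\nu|+6z|\pi|\big)^2 .$$
Expand the last square in $\mathcal D$ and apply Young's inequality to the cross term containing $\eta$. Using $\varepsilon\le\frac18$ and (A.3), we find $C_0\ge1$, independent of $\varepsilon$ and $\Lambda$, such that
$$\begin{gathered}\mathcal D\le\Gamma\big(6z-3-\tfrac\xi2\big)+\mathcal D_0+C_0\varepsilon(1+q+A\xi)-\tfrac\varepsilon8|\eta|^2,\\ \mathcal D_0\le C_0(1+q+A\xi).\end{gathered} \tag{A.4}$$

*Step 3: reduction to a boundary layer.* Fix $\Lambda:=9C_0$. We have
$$A\big(3-\tfrac\xi4\big)=\tau\xi\big(3-\tfrac\xi4\big)\le9\tau,\qquad (q-1)^+(6z-3)=-\frac{3\big((q-1)^+\big)^2}{1+q}.$$
The last quantity is at most $-(1+q)/3$ when $q\ge2$. Therefore
$$\Gamma\big(6z-3-\tfrac\xi2\big)\le3\varepsilon-\tfrac\varepsilon2\xi+9\Lambda\tau-2C_0A\xi-3C_0(1+q)\mathbf 1_{q\ge2}. \tag{A.5}$$
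If $q\ge2$, (A.4) and (A.5) give $\mathcal D\le9\Lambda\tau$. If $q\le2$, they give
$$\mathcal D\le9\Lambda\tau+7C_0-\tfrac\varepsilon8\big(\xi+|\eta|^2\big).$$
Thus $\mathcal D\le(9\Lambda+7C_0\varepsilon^{-5})\tau$, except possibly when
$$q\le2,\qquad \xi+|\eta|^2\le56C_0/\varepsilon,\qquad \tau\le\varepsilon^5. \tag{A.6}$$

*Step 4: the boundary layer.* Assume (A.6). Then $A$, $A\xi$, $S$ and $\sqrt\tau(1+\xi)$ are at most $C\varepsilon$. So is $\delta$, since $\delta\le\varepsilon S$. By (A.3), $|\nu|\le C$. Hence
$$|\rho(X)|\le A+\delta\le C\varepsilon,\qquad |n^u|=\sqrt\tau\,\big|(1+\xi)\eta-\nu\big|\le C\varepsilon .$$
For small $\varepsilon$, the inequalities (2.1) therefore apply to the pair $X,Y$. Their term in $\rho$ is small, because
$$\frac{|\rho(Y)-\rho(X)|}{\theta\sqrt\tau}\le\frac{B+\theta A+\delta}{\theta\sqrt\tau}\le\sqrt\tau(1+\xi)+\varepsilon\sqrt{\ell q}\le C\varepsilon .$$
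Since $\ell=\Delta/L$, the estimates (A.2) become
$$\mu\ge c-C\varepsilon,\qquad e\le L\Delta+C\varepsilon,$$
$$|\nu|\le\sqrt{L\Delta q}+C\varepsilon,\qquad |\pi|\le2\sqrt{L\Delta q}+C\varepsilon .$$
It follows that
$$\mathcal D_0\le-(7-6z)c+L\Delta\big[6z+q(28+42z+18z^2)\big]+C\varepsilon .$$
Now $q=1/z-1$ with $z\in[\frac13,1]$, and
$$18(7-6z)-\big[6z+q(28+42z+18z^2)\big]=\frac{(3z-1)\big(6z^2+28(1-z)\big)}{z}\ge0 .$$
Since $7-6z\ge1$, we obtain $\mathcal D_0\le-(c-18L\Delta)+C\varepsilon$. By (A.4) and (A.5),
$$\mathcal D\le9\Lambda\tau-(c-18L\Delta)+C\varepsilon .$$
By (H4), we can fix $\varepsilon$ so small that the right-hand side is at most $9\Lambda\tau$. $\square$
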